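# The Limits of Graph Motif Approximations to Neural Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural complexity is an information theoretic measure of the balance between integration and segregation in a network's activity. For a linear network driven by white noise, Barnett, Buckley and Bullock [Phys. Rev. E **83**, 041906 (2011)] approximated it by counts of motifs with up to three edges. They suggested that longer cycles supply ever smaller corrections, at a rate set roughly by the spectral radius.

We determine how accurate a motif approximation can be in this model. For $n$ nodes and a connection matrix of operator norm at most $w<1$, the expansion converges, and stopping at order $r$ leaves an error $O(n^2w^r/\sqrt r)$, with a constant depending only on $w$. For fixed $w$, large $r$ and $n\ge4r+16$, no function of the counts of weighted motifs with at most $r$ edges improves on this worst-case error by more than a constant factor. The matching examples have weights of both signs and spectral radius zero. For binary graphs carrying a single positive weight we prove a lower bound of order $n^2w^r/r^{3/2}$, so the exponential rate is optimal there too.

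## I. Introduction

Small subgraphs, or motifs, are among the few features of a neural circuit that can be measured without reconstructing the whole of it. It is therefore useful to know how much they reveal about the circuit's dynamics. A natural test case is the neural complexity of Tononi, Sporns and Edelman [1], which aggregates the mutual information across all bipartitions of a system.

Barnett, Buckley and Bullock expanded this measure to third order in the connection matrix of an Ornstein-Uhlenbeck network [2]. They then expressed the terms through edges, reciprocal connections and two kinds of 3-cycle [3]. They proposed that the pattern continues with longer cycles, and used the spectral radius as a guide to accuracy.

Later work has obtained low-order motif formulas for information storage and transfer entropy [4,5], and expansions to all orders for covariances and correlations [6,7]. Closest to our subject, Caprioglio *et al.* [8] and Menesse *et al.* [9] expand Gaussian information measures to all orders in closed walks, the latter including neural complexity. Their walks run on the correlation matrix rather than on the network. Their series also require that matrix to differ from the identity by less than one in spectral radius, which can fail once the connection matrix has norm above $1/2$. We know of no earlier lower bound on the error of motif approximations to neural complexity.

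We first show that the expansion of [2,3] converges whenever the operator norm $w$ is below one, and that its $k$th term is at most $13n^2w^k/\sqrt k$ (Theorem 1). We then construct pairs of networks that share all motif counts up to a given order but differ in complexity. For fixed $w$, large order and sufficiently many nodes, a pair with signed weights matches the upper bound up to a constant (Theorem 2). A pair of binary graphs matches its exponential rate (Theorem 3).

## II. Neural complexity

### A. The Gaussian model

As in [3], a real $n\times n$ matrix $C$ gives the weight $C_{ij}$ from node $i$ to node $j$, and activity obeys
$$d\mathbf X=-\mathbf X(I-C)\,dt+d\mathbf W .$$
We write $\|\cdot\|$ for the Euclidean operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|M|$ for the determinant of a matrix $M$. Let $\Sigma$ be twice the stationary covariance matrix. For $\|C\|\le w<1$,
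$$\Sigma=2\int_0^\infty e^{-2t}e^{tC^T}e^{tC}dt=\sum_{a,b\ge0}\beta(a,b)\,(C^T)^aC^b,\qquad \beta(a,b)\equiv2^{-a-b}\binom{a+b}a. \tag{1}$$
The integral shows that
$$(1+w)^{-1}I\preceq\Sigma\preceq(1-w)^{-1}I. \tag{2}$$

Let $\Sigma_S$ be the principal submatrix on a set $S$ of nodes, and let $\langle\cdot\rangle_k$ average over sets of size $k$. Neural complexity is
$$\mathcal C_N=\frac12\sum_{k=1}^{n-1}\Big(\langle\ln|\Sigma_S|\rangle_k-\frac kn\ln|\Sigma|\Big). \tag{3}$$

Let $\mathbb E_p$ denote expectation when each node belongs to $S$ independently with probability $p$. If $p$ is uniform on $[0,1]$, the size of $S$ is uniform on $\{0,\dots,n\}$. This gives a representation used by Buzzi and Zambotti [10]:
$$\mathcal C_N=\frac{n+1}2\,\mathcal D,\qquad \mathcal D\equiv\int_0^1\big(\mathbb E_p\ln|\Sigma_S|-p\ln|\Sigma|\big)\,dp. \tag{4}$$
The quantity $\mathcal D$ is additive over disjoint networks and vanishes on an isolated node.

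We shall need some properties of $\beta$. Put $R=(1+\mathrm i\omega)^{-1}$ and $dm=|R|^2d\omega/\pi$, a probability measure on the real line. Plancherel's theorem for the functions $t^ae^{-t}/a!$ on $t\ge0$ gives
$$\beta(a,b)=\int\bar R^aR^b\,dm. \tag{5}$$
Thus $\beta$ is a positive semidefinite kernel.

Since $|1-R|=|\omega||R|$, raising $a$ or $b$ by one changes (5) by at most $2/[\pi(1+a+b)]$. Hence, with $d=|a-a'|+|b-b'|$,
$$|\beta(a',b')-\beta(a,b)|\le\frac{d(1+d)}{1+a+b}. \tag{6}$$
Finally, $\sum_{a+b=k}\beta(a,b)=1$, $\sum_b\beta(a,b)=2$ and $\beta(L,L)\sim(\pi L)^{-1/2}$.

### B. Motif approximations

Let $\mathcal C_N^{(k)}$ be the homogeneous part of degree $k$ in the Taylor series of (3) at $C=0$. The approximation in [2,3] is $\mathcal C_N^{(2)}+\mathcal C_N^{(3)}$.

Each monomial in the series describes a multigraph, which is connected because $\mathcal D$ is additive. All its degrees are even, because reversing the sign of one node's activity preserves $\mathcal C_N$. Ignoring directions, and counting loops and double edges as cycles, it therefore decomposes into cycles, as anticipated in [3].

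By a *motif* we mean a directed graph without isolated nodes, with nonzero real edge weights and possibly with loops. Its *count* in $C$ is the number of subgraphs isomorphic to it, weights included. The *$r$-census* of $C$ lists the counts of all motifs with at most $r$ edges. The smallest worst-case error attainable from this information is
$$\mathcal E(n,r,w)\equiv\inf_\Phi\ \sup_{\|C\|\le w}\big|\mathcal C_N(C)-\Phi(r\text{-census of }C)\big|. \tag{7}$$
Here $\Phi$ is an arbitrary function and may depend on $n$, $r$ and $w$. The truncation $\sum_{k\le r}\mathcal C_N^{(k)}$ is one admissible choice, since it is a polynomial of degree at most $r$ that is invariant under relabeling of nodes.

## III. Relating accuracy to motif order

**Theorem 1.** *For every real $n\times n$ matrix $C$ and every $k\ge1$,*
$$|\mathcal C_N^{(k)}(C)|\le13\,n^2\,\|C\|^k/\sqrt k .$$
*If $\|C\|\le w<1$, the series converges to $\mathcal C_N$, and*
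$$\Big|\mathcal C_N-\sum_{k\le r}\mathcal C_N^{(k)}\Big|\le\frac{13\,n^2\,w^{r+1}}{(1-w)\sqrt{r+1}}. \tag{8}$$

We make the coupling strength complex and show that the determinants in (3) have no zeros in the unit disc. Controlling a truncated logarithm through a zero-free region is a familiar strategy [11]. The factor $k^{-1/2}$ needs a further estimate.

### A. Complex coupling

By homogeneity we may assume $\|C\|\le1$. For $z=\rho e^{\mathrm i\varphi}$ with $0<\rho<1$, set
$$\Sigma(z)=\sum_{a,b}\beta(a,b)z^{a+b}(C^T)^aC^b .$$
With $M=RC$, Eq. (5) gives
$$G\equiv z\Sigma(z)=\int g\,dm,\qquad g\equiv z(I-zM^*)^{-1}(I-zM)^{-1}.$$
Write $\operatorname{Im}g=(g-g^*)/2\mathrm i$ and $\Delta=I-\rho^2MM^*\succ0$. From
$$g^{-1}=z^{-1}I-M-M^*+zMM^*$$
we obtain $\operatorname{Im}(g^{-1})=-\rho^{-1}\sin\varphi\,\Delta$. Therefore, with a prime denoting $d/dz$,
$$\operatorname{Im}g=\frac{\sin\varphi}\rho\,g^*\Delta g=\frac{\sin\varphi}\rho\,g\Delta g^*,\qquad zg'=z^{-1}g\,(I-z^2MM^*)\,g. \tag{9}$$

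For $0<\varphi<\pi$ it follows that $Y\equiv\operatorname{Im}G\succ0$. In classical terms, $G$ is a matrix-valued typically real function [12]. Every principal submatrix of $G$ is then invertible.

The same holds in the lower half disc by conjugation, and $\Sigma(z)\succ0$ for real $z$ by (2). Consequently, for every $S$,
$$\ln|\Sigma_S(z)|=\sum_{k\ge1}c_kz^k\qquad(|z|<1), \tag{10}$$
with real coefficients. This proves convergence.

### B. The contribution of one frequency

For $0<\varphi<\pi$ define $\tau(\omega,\varphi)=\operatorname{tr}(Y^{-1}\operatorname{Im}g)\ge0$. By construction $\int\tau\,dm=n$. We also need to control the average over $\varphi$ at a fixed frequency.

**Lemma 1.** *For every $\omega$ and $\rho$, $\ \pi^{-1}\int_0^\pi\tau\,d\varphi\le2n$.*

The proof uses a state-space form of the reproducing kernel formula for rational orthonormal bases (compare [13]).

*Proof.* For $\|P\|<1$,
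$$(I-P)^{-1}(I-PP^*)(I-P^*)^{-1}=(I-P^*)^{-1}(I-P^*P)(I-P)^{-1},$$
since both sides equal $(I-P)^{-1}+(I-P^*)^{-1}-I$. Applying this with $P=\bar zM$ to the first expression in (9) gives
$$|R|^2\operatorname{Im}g=\rho\sin\varphi\;Q(\mathrm i\omega)^{-*}(D+\omega^2I)\,Q(\mathrm i\omega)^{-1}. \tag{11}$$
Here $D=I-\rho^2C^TC\succ0$ and
$$Q(s)=(s+1-zC)(s+1-\bar zC)\equiv s^2+sQ_1+Q_0 .$$

Introduce the $2n\times2n$ matrices
$$\mathsf A=\begin{pmatrix}0&I\\-Q_0&-Q_1\end{pmatrix},\qquad \mathsf D=\begin{pmatrix}D&0\\0&I\end{pmatrix},$$
$$\mathsf H=(\mathrm i\omega-\mathsf A)^{-*}\mathsf D(\mathrm i\omega-\mathsf A)^{-1},\qquad \mathsf W=\int\mathsf H\,\frac{d\omega}{2\pi}.$$
The second block column of $(s-\mathsf A)^{-1}$ has blocks $Q(s)^{-1}$ and $sQ(s)^{-1}$. So (11) equals $\rho\sin\varphi\,\mathsf H_{22}$, and $Y=2\rho\sin\varphi\,\mathsf W_{22}$. Since $\mathsf W^{-1}\succeq0\oplus\mathsf W_{22}^{-1}$,
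$$|R|^2\tau=\tfrac12\operatorname{tr}(\mathsf W_{22}^{-1}\mathsf H_{22})\le\tfrac12\operatorname{tr}(\mathsf W^{-1}\mathsf H).$$

The eigenvalues of $\mathsf A$ are $z\lambda-1$ and $\bar z\lambda-1$, where $\lambda$ runs over the eigenvalues of $C$. They lie in the open left half plane, so $\mathsf W$ solves the Lyapunov equation $\mathsf A^*\mathsf W+\mathsf W\mathsf A=-\mathsf D$. It follows that
$$\mathsf H=\mathsf W(\mathrm i\omega-\mathsf A)^{-1}+(\mathrm i\omega-\mathsf A)^{-*}\mathsf W,$$
and hence
$$|R|^2\tau\le\operatorname{Re}\sum_\lambda\Big(\frac1{1+\mathrm i\omega-z\lambda}+\frac1{1+\mathrm i\omega-\bar z\lambda}\Big).$$
By the mean value property, the right side averages over $0<\varphi<\pi$ to $2n\operatorname{Re}R=2n|R|^2$. ∎

### C. Proof of Theorem 1

Let $\Gamma$ be $G_S^{-1}$ padded with zeros. If $x=\Gamma Y^{1/2}u$, then
$$x^*Yx=\operatorname{Im}(x^*Gx)=\operatorname{Im}(x^*Y^{1/2}u).$$
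Hence $\|Y^{1/2}\Gamma Y^{1/2}\|\le1$.

Write $I-z^2MM^*=\Delta^{1/2}\Theta\Delta^{1/2}$. As $|\rho^2-z^2|=2\rho^2\sin\varphi$, we have
$$\|\Theta\|\le1+2h\sin\varphi,\qquad h\equiv\frac{\rho^2|R|^2}{1-\rho^2|R|^2},\qquad \int h\,dm=\frac1{\sqrt{1-\rho^2}}-1 .$$
By (9), both $\|Y^{-1/2}g\Delta^{1/2}\|_F^2$ and $\|\Delta^{1/2}gY^{-1/2}\|_F^2$ equal $\rho\tau/\sin\varphi$. The Cauchy-Schwarz inequality now gives $|\operatorname{tr}(\Gamma zg')|\le\|\Theta\|\tau/\sin\varphi$. Integrating over frequency,
$$|\operatorname{tr}(\Gamma zG')|\le\frac n{\sin\varphi}+2\int h\tau\,dm. \tag{12}$$

By (10), the imaginary part of $\operatorname{tr}(\Gamma zG')$ is $\sum_k kc_k\rho^k\sin k\varphi$. The identity $\pi^{-1}\int_0^\pi(\sin k\varphi/\sin\varphi)^2d\varphi=k$ shows that $|\sin k\varphi|/\sin\varphi$ has mean at most $\sqrt k$. Extracting a sine coefficient and using (12) and Lemma 1, we find
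$$k|c_k|\rho^k\le2n\sqrt k+8n\big[(1-\rho^2)^{-1/2}-1\big].$$

Choose $\rho^2=k/(k+1)$. The bracket is then at most $\sqrt k$, and $\rho^{-k}\le\sqrt e$. So $|c_k|\le10\sqrt e\,n/\sqrt k$ for every $S$. Substitution in (3) multiplies this bound by $3(n-1)/4$, and $7.5\sqrt e<13$. Summing the tail gives (8). ∎

## IV. Examples

**Theorem 2.** *For each $0<w<1$ there are $c>0$ and $r_0$ such that the following holds whenever $r\ge r_0$ and $n\ge4r+16$. There are real $n\times n$ matrices $C,C'$ of norm $w$ with the same $r$-census and*
$$|\mathcal C_N(C)-\mathcal C_N(C')|\ge c\,n^2w^r/\sqrt r .$$
*They have zero diagonal, are nilpotent, and are orthogonally similar to each other. Consequently*
$$\frac c2\,\frac{n^2w^r}{\sqrt r}\le\mathcal E(n,r,w)\le\frac{13w}{1-w}\,\frac{n^2w^r}{\sqrt r}. \tag{13}$$

**Theorem 3.** *For each $0<w<1$ there are $c>0$ and $r_0$ such that the following holds whenever $r\ge r_0$ and $n\ge4r+16$. There are two directed acyclic graphs on $n$ nodes with in- and out-degrees at most four, adjacency matrices $A,A'$ of norm two, and the same $r$-census, such that*
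$$|\mathcal C_N(\tfrac w2A)-\mathcal C_N(\tfrac w2A')|\ge c\,n^2w^r/r^{3/2}.$$

Throughout this section $w$ is fixed and $L=\lfloor r/2\rfloor+1$ is large. Implied constants may depend on $w$, but not on $L$, $S$ or $p$.

It suffices to build pairs on at most $8(L+1)\le4r+16$ nodes whose values of $\mathcal D$ differ by at least a constant times $w^{2L}\sqrt L$ and $w^{2L}/\sqrt L$, respectively. We then take as many disjoint copies as fit in $n$ nodes, leave the remaining nodes isolated, and apply (4).

Equality of censuses will come from the standard covering argument [14]. Suppose two networks are double covers of one weighted graph. Suppose also that, ignoring directions, every closed walk of length below $2L$ in that graph lifts to closed walks in both.

A weight-preserving homomorphism into the base from a motif with fewer than $2L$ edges then lifts to either cover in exactly two ways per component. The two networks thus have equal homomorphism counts for all such motifs. Möbius inversion over identifications of motif nodes gives equal subgraph counts.

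### A. Counter-propagating chains

The first construction sends two signals in opposite directions through the same nodes. They do not interact dynamically, but they become coupled when only a subsystem is observed. At any meeting point they have traveled $L$ steps between them, so the whole length of the network contributes to the leading effect.

Take four *cables* $\alpha=1,\dots,4$. Each has positions $j=0,\dots,L$, with two nodes at each position. In the plane of these two nodes put
$$f_j^\alpha=(\cos j\theta,\ \sin j\theta)^T,\qquad b_j^\alpha=(-\sin j\theta,\ \cos j\theta)^T .$$
These vectors form an orthonormal basis of the whole space. We fix $0<\theta<\pi/4$ and $0<\gamma<w$ with
$$\tfrac w2(\cos\theta+\sin\theta)(\gamma+\gamma^{-1})<1. \tag{14}$$
This is possible because the left side equals $(1+w^2)/2$ at $\theta=0$, $\gamma=w$.

Let $\Pi$ be the $4\times4$ projection that averages within the pairs $\{1,2\}$ and $\{3,4\}$. Let $\Pi'$ average within $\{1,4\}$ and $\{2,3\}$. Define
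$$\begin{aligned}C={}&w\sum_\alpha\sum_{j=1}^{L-1}\big[f_j^\alpha(f_{j+1}^\alpha)^T+b_j^\alpha(b_{j-1}^\alpha)^T\big]\\&+w\sum_{\alpha,\alpha'}\big[\Pi_{\alpha\alpha'}f_0^\alpha(f_1^{\alpha'})^T+\Pi_{\alpha\alpha'}b_L^\alpha(b_{L-1}^{\alpha'})^T\big].\end{aligned} \tag{15}$$
Define $C'$ by using $\Pi'$ in the last term only.

Both matrices are nilpotent, with norm $w$ and zero diagonal. Exchanging $b_j^2$ with $b_j^4$ for all $j$ carries one to the other. In particular $|\Sigma|=|\Sigma'|$.

Identifying cable 3 with 1 and cable 4 with 2 exhibits both networks as double covers of the same graph. A closed walk can fail to lift only if it changes cable an odd number of times at the right end. It must then change cable at the left end too. It therefore visits positions $0$ and $L$, and has length at least $2L$. The $r$-censuses agree.

**The covariance.** The doubly infinite directed chain of weight $w$ commutes with its transpose. For that chain, (1) sums to the inverse of the tridiagonal matrix with diagonal entries $1$ and adjacent entries $-w/2$:
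$$T_{ij}=\sum_{l\le\min(i,j)}\beta(i-l,j-l)\,w^{i+j-2l}=\frac{\xi^{|i-j|}}{\sqrt{1-w^2}},\qquad \xi\equiv\frac w{1+\sqrt{1-w^2}}<w. \tag{16}$$

Let $\mathbf T$ act as $(T_{ij})_{0\le i,j\le L}$ on each of the eight chains $f^\alpha$, $b^\alpha$. Then
$$\Sigma=\mathbf T+E_f+E_b,\qquad \Sigma'=\mathbf T+E_f+E_b',$$
where $E_f$ is supported on the span of the $f$'s, and $E_b,E_b'$ on the span of the $b$'s.

The $f$ block of $\Sigma$ retains the terms $l\ge1$ of (16) and omits those with $l<0$. It multiplies the term $l=0$ by $\Pi$, or by $I$ if $i=j=0$. Hence all elements of $E_f$ between positions $i$ and $j$ are
$$O\big(\min(\xi^{|i-j|},\,w^{i+j})\big). \tag{17}$$
Between distinct cables paired by $\Pi$ they equal
$$\tfrac12\beta(i,j)\,w^{i+j}, \tag{18}$$
except that the element at $i=j=0$ vanishes. Between unpaired cables they are zero. The same statements hold for $E_b$ and $E_b'$, with positions reflected and the appropriate pairing.

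For small $\epsilon>0$ put $\eta=\xi^\epsilon w^{1-\epsilon}$. The minimum in (17) is at most $\eta^j(\xi^{-\epsilon}w^{1-\epsilon})^i$. We fix $\epsilon$ so small that $\xi^{-\epsilon}w^{1-\epsilon}<1$ and $\eta>\gamma$. Then $\max(\xi,\gamma)<\eta<w$, and
$$\|E_ff_j^\alpha\|=O(\eta^j),\qquad \|E_bb_j^\alpha\|=O(\eta^{L-j}). \tag{19}$$

### B. Subsystems of the chains

Let $K$ be $\mathbf T_S^{-1}$ padded with zeros. It has one block $K^\alpha$ for each cable, and under $\mathbb E_p$ these blocks are independent and identically distributed. We describe one block by a walk sum, in the manner of [15].

Extend the cable to all integer positions. The restriction of $\mathbf T$ to the cable is a principal submatrix of $J^{-1}$, where $J=I-B$. The symmetric matrix $B$ joins only adjacent positions, and in node coordinates its $(j,j+1)$ block is
$$\frac w2\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}. \tag{20}$$

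Let $U$ be the complement of $S$ in the infinite cable, and let $N$ be $J_U^{-1}$ padded with zeros. The Schur complement formula reads
$$K^\alpha=J-JNJ. \tag{21}$$
The entry $N_{uv}$ sums, over walks in $U$ from $u$ to $v$, the product of the entries of $B$ along the walk.

By (14), the total absolute weight of all walks from position $i$ to position $j$ is $O(\gamma^{|i-j|})$. To see this, multiply each step by $\gamma^{\pm1}$ according to its direction and sum a geometric series. The elements of $K^\alpha$ obey the same bound.

**Lemma 2.** *Uniformly in $S$,*
$$\ln|\Sigma_S|=\ln\frac{|(\mathbf T+E_f)_S|\,|(\mathbf T+E_b)_S|}{|\mathbf T_S|}-\operatorname{tr}(E_fKE_bK)+O(w^{2L}),$$
*and likewise for $\Sigma'$ and $E_b'$.*

*Proof.* Let $K_f$ and $K_b$ be the padded inverses of $(\mathbf T+E_f)_S$ and $(\mathbf T+E_b)_S$. Their norms are bounded, because $\mathbf T+E_f$ and $\mathbf T+E_b$ are direct sums of blocks of $\Sigma$ and $\mathbf T$, which obey (2). With all matrices restricted to $S$,
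$$\Sigma=(\mathbf T+E_f)(I-Z)K(\mathbf T+E_b),\qquad Z\equiv K_fE_fKE_bK_b\mathbf T.$$

The decay of $K$ and (19) give $\|E_fKb_j^\alpha\|=O(\eta^j)$. Expanding in the $b_j^\alpha$ then gives $\|E_fKE_b\|_F=O(L\eta^L)$. Thus $\ln|I-Z|=-\operatorname{tr}Z+O(L^2\eta^{2L})$.

The resolvent identity yields
$$\operatorname{tr}Z=\operatorname{tr}\big[(E_f-E_fK_fE_f)\,K\,(E_b-E_bK_bE_b)\,K\big].$$
In the term containing $K_f$ alone, expand $E_b$ in its matrix elements and use (17). That term is
$$O\Big(\sum_{j,j'}w^{2L-j-j'}\eta^{j+j'}\Big)=O(w^{2L}).$$
The term containing $K_b$ alone is bounded symmetrically. The term containing both is $O(\|E_fKE_b\|_F^2)$. Since $L^2\eta^{2L}=O(w^{2L})$, the lemma follows. ∎

Define the mean coupling between the two chains of a cable by
$$k(i,j)=w^{i-j}f_i^T(\mathbb E_pK^\alpha)\,b_j=O\big((\gamma/w)^{|i-j|}\big). \tag{22}$$
The twist $\theta$ prevents its row sums from vanishing.

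**Lemma 3.** *There is an interval $\mathcal I\subset(0,1)$ of positive length, independent of $L$, such that for $p\in\mathcal I$ and $0\le i\le L$,*
$$\sum_jk(i,j)=\kappa_i+O\big((\gamma/w)^{\min(i,L-i)}\big),$$
*where the $\kappa_i$ lie between two positive constants.*

*Proof.* Let $q=1-p$. In $\mathbb E_pN$ each walk acquires a factor $q$ for every distinct node that it visits at positions $0,\dots,L$. Let $\bar N$ be the corresponding sum with a factor $q$ for every distinct node visited anywhere. Let $\kappa_i$ be the sum of (22) over all integers $j$, with $J-J\bar NJ$ in place of $\mathbb E_pK^\alpha$.

The two row sums differ only through walks that visit position $-1$ or $L+1$. Splitting such a walk at its first such visit gives the stated error.

Put $\psi=\sum_jw^{-j}b_j$ and $a=(1-w^2)/2$. Then $J\psi=a\psi$ and $f_i^T\psi=0$, so
$$\kappa_i=-a\Big(h_i-\frac{w^2}2h_{i-1}-\frac12h_{i+1}\Big),\qquad h_i\equiv w^if_i^T\bar N\psi .$$
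These sums converge absolutely, with bounds independent of $i$, because $\gamma<w$.

Walks visiting at least three nodes contribute $O(q^3)$ to $h_i$. Closed walks on one or two nodes contribute a multiple of the identity to $\bar N$, and hence nothing to $h_i$.

The remaining walks traverse a single edge an odd number of times. They contribute $q^2$ times the matrix obtained by applying $x\mapsto x/(1-x^2)$ to each entry of $B$. By (20), its element between $f_i$ and $b_{i\pm1}$ is $\pm\delta$, where
$$\delta=\frac w2\sin\theta\cos\theta\left(\frac1{1-\frac{w^2}4\sin^2\theta}-\frac1{1-\frac{w^2}4\cos^2\theta}\right)<0 .$$
Therefore $h_i=q^2\delta(w^{-1}-w)+O(q^3)$, and
$$\kappa_i=a^2|\delta|(w^{-1}-w)\,q^2+O(q^3)$$
uniformly in $i$. Take $q\in[q_0/2,q_0]$ with $q_0$ small. ∎

*Proof of Theorem 2.* The ratio of determinants in Lemma 2 has the same distribution for $C$ and $C'$, as is seen by exchanging cables 2 and 4 in its second factor.

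In the trace, the blocks within a single cable contribute equally for the two networks. The blocks between cables contribute nothing for $C'$, since $\Pi$ and $\Pi'$ share no pair. For $C$, four ordered pairs contribute. By (18) and independence of the cables,
$$\mathbb E_p\big(\ln|\Sigma'_S|-\ln|\Sigma_S|\big)=w^{2L}\,[\Psi(p)+O(1)], \tag{23}$$
where
$$\Psi(p)=\sum_{i,i',j,j'=0}^L\beta(i,i')\,k(i,j)\,k(i',j')\,\beta(L-j,L-j').$$
The exceptional terms $i=i'=0$ and $j=j'=L$ are absorbed in the $O(1)$. For every $p$ we have $\Psi(p)\ge0$, since $\Psi$ is the trace of a product of two positive semidefinite matrices.

Now let $p\in\mathcal I$. By (6) and (22), replacing $\beta(L-j,L-j')$ with $\beta(L-i,L-i')$ changes $\Psi$ by
$$O\Big(\sum_{i,i'}\frac{\beta(i,i')}{1+2L-i-i'}\Big)=O(\ln L).$$
Replacing the row sums of $k$ by the $\kappa_i$ costs a further $O(1)$, because $\sum_{i'}\beta(i,i')\le2$. Finally, Vandermonde's identity, applied for each value of $i+i'$, gives
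$$\sum_{i,i'=0}^L\beta(i,i')\,\beta(L-i,L-i')=(2L+1)\,\beta(L,L)\sim2\sqrt{L/\pi}.$$
So for large $L$, $\Psi(p)$ exceeds a positive constant times $\sqrt L$ throughout $\mathcal I$.

Integrating (23) and recalling that $|\Sigma|=|\Sigma'|$, we find that $\mathcal D(C')-\mathcal D(C)$ exceeds a positive constant times $w^{2L}\sqrt L$, as required. Any $\Phi$ in (7) takes the same value on both networks, which gives the lower bound in (13). The upper bound follows from (8). ∎

### C. Binary graphs

Take four *branches*, each consisting of layers $1,\dots,L-1$ of two nodes. Every node projects to both nodes of the next layer. One source node projects to the first layers of branches 1 and 2, and another to the first layers of branches 3 and 4.

There are two sink nodes. In $A$ they receive the last layers of branches $\{1,2\}$ and $\{3,4\}$, respectively. In $A'$ they receive those of $\{1,4\}$ and $\{2,3\}$.

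Each graph has $8L-4$ nodes. Its adjacency matrix consists of all-ones blocks of sizes $1\times4$, $2\times2$ and $4\times1$ in disjoint rows and columns, so its norm is two. Both graphs doubly cover the graph with one source, two branches and one sink. A closed walk that fails to lift must visit both source and sink, so the $r$-censuses agree.

*Proof of Theorem 3.* Give each edge weight $w/2$, and measure covariances in the units of $\Sigma$. Let $u_j^\alpha$ and $d_j^\alpha$ be the sum and difference of the activities in layer $j$ of branch $\alpha$, divided by $\sqrt2$. Each difference has unit variance and is independent of the other differences, the sums, the sources and the sinks.

The sums form chains of weight $w$. Continue each chain by one auxiliary variable $u_L^\alpha$ with its own noise. A sink fed by branches $\alpha,\alpha'$ may then be represented as $(u_L^\alpha+u_L^{\alpha'})/\sqrt2$. The covariance of the $u_j^\alpha$ is exactly the $f$ block of $\mathbf T+E_f$ at positions $j\ge1$.

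Let $S_0$ be $S$ without the sinks. In layer $j$ of a branch, $S_0$ reveals $y_j=u_j$, or $y_j=u_j\pm d_j$, or nothing. These cases occur when it contains two, one or none of the layer's nodes.

Suppose for the moment that the branch had covariance $T$. It would be an autoregressive chain with coefficient $\xi$ and innovation variance $\sigma^2=(1-\xi^2)T_{00}$. Its Kalman predictor [16] is
$$\hat u_1=0,\qquad \hat u_{j+1}=\xi\,[(1-a_j)\hat u_j+a_jy_j].$$
The gains $a_j\in[0,1]$ equal $1$ for a fully observed layer and $0$ for an unobserved one.

Write the prediction error variance as $\sigma^2v_j$. Put $\nu=\xi/w$, and write the error of the same filter on the deterministic signal $u_j=y_j=w^j$ as $(1-\nu)w^jx_j$. Then
$$\begin{aligned}v_1&=(1-\xi^2)^{-1},&\qquad v_{j+1}&=1+\xi^2(1-a_j)v_j,\\ x_1&=(1-\nu)^{-1},& x_{j+1}&=1+\nu(1-a_j)x_j.\end{aligned} \tag{24}$$
Since $\xi^2<\nu<1$, induction gives $1\le v_j\le x_j\le(1-\nu)^{-1}$.

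Return to the true covariance, keep this filter, and set $\varepsilon^\alpha=u_L^\alpha-\hat u_L^\alpha$. The coefficient of $u_j^\alpha$ in $\varepsilon^\alpha$ has modulus at most $\xi^{L-j}$. Under $T$, this residual is uncorrelated with the observed branch nodes. So by (19) its true covariance vector with those nodes has norm $O(\eta^L)$. The same bound holds for the sources, whose covariance with $u_j^\alpha$ is at most $(w/2)^j\le\xi^j$.

Gaussian conditioning and (2) therefore give
$$\operatorname{Cov}(u_L^\alpha,u_L^{\alpha'}\mid\mathbf X_{S_0})=\operatorname{Cov}(\varepsilon^\alpha,\varepsilon^{\alpha'})+O(\eta^{2L}). \tag{25}$$

The variances $V^\alpha=\operatorname{Var}\varepsilon^\alpha=\sigma^2v_L^\alpha+O(\eta^L)$ depend only on the part of $S$ in branch $\alpha$. They are independent and identically distributed under $\mathbb E_p$. Residuals of branches with different sources are uncorrelated. For distinct branches with a common source, (18) and (6) give
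$$\operatorname{Cov}(\varepsilon^\alpha,\varepsilon^{\alpha'})=\tfrac12w^{2L}\big[(1-\nu)^2\beta(L,L)\,x_L^\alpha x_L^{\alpha'}+O(1/L)\big]. \tag{26}$$

Now $\Sigma_{S_0}$ is the same for both graphs, and $|\Sigma_S|/|\Sigma_{S_0}|$ is the determinant of the conditional covariance of the sinks in $S$. Up to $O(\eta^{2L})$, a sink has conditional variance $(V^\alpha+V^{\alpha'})/2$, increased by (26) in the case of $A$ only. The conditional covariance between the sinks affects the log determinant by $O(w^{4L})$.

On expanding the logarithms, the terms $\ln[(V^\alpha+V^{\alpha'})/2]$ cancel in expectation between the two graphs. Each sink lies in $S$ with probability $p$, so
$$\mathbb E_p\big(\ln|\Sigma_S|-\ln|\Sigma'_S|\big)=p\,\frac{(1-\nu)^2}{\sigma^2}\,w^{2L}\beta(L,L)\,\mathbb E_p\chi+O(w^{2L}/L), \tag{27}$$
where $\chi=2x_L^\alpha x_L^{\alpha'}/(v_L^\alpha+v_L^{\alpha'})$ for $(\alpha,\alpha')=(1,2)$.

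By (24), $\chi\ge\min(x_L^\alpha,x_L^{\alpha'})\ge1$, and $\chi=1$ when $p=1$. With probability $(1-p)^4$ both last layers are unobserved, and then $\chi\ge1+\nu$. Insert (27) in (4), using the case $p=1$ for the full determinants. Since $\int_0^1p(1-p)^4dp=1/30$,
$$\mathcal D(\tfrac w2A)-\mathcal D(\tfrac w2A')\ge\frac{\nu(1-\nu)^2}{30\,\sigma^2}\,w^{2L}\beta(L,L)-O(w^{2L}/L).$$
For large $L$ this exceeds a positive constant times $w^{2L}/\sqrt L$, as required. ∎

## V. Discussion

At fixed operator norm $w<1$, continuing the expansion of [2,3] is an optimal use of motif counts in the worst case, up to a constant depending on $w$, for large $r$ and $n\ge4r+16$. Resummation or nonlinear fitting to the same counts cannot improve the order $n^2w^r/\sqrt r$. Nor does it help to count all motifs with at most $r$ *nodes*, since the covering argument uses only the lengths of a motif's cycles.

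The random-weight scheme of [3] inherits the upper bound, by taking expectations, whenever $\|C\|\le w$ almost surely. Theorem 3 lies within that scheme, with a constant weight distribution.

The threshold $w=1$ cannot be raised, because the complexity of a symmetrically coupled pair diverges there. The norm also cannot be replaced by the spectral radius, which is zero in all our examples. Indeed, two nodes joined by a single edge of weight $a$ have
$$\mathcal C_N=\tfrac14\ln\frac{1+a^2/2}{1+a^2/4},$$
whose series diverges for $|a|>\sqrt2$. A small spectral radius may indicate accuracy in particular ensembles, as observed in [3], but it gives no general guarantee.

The rate $w$ is due to non-normality. For normal $C$ we have $\Sigma=(I-H)^{-1}$ with $H=(C+C^T)/2$, so that $\ln|\Sigma_S|=\ln|I-H_{S^c}|-\ln|I-H|$. The standard Chebyshev approximation of log determinants [17] then gives a function of the $r$-census with error $O(n^2\xi^r/r)$, and $\xi<w$.

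Two questions remain open. For binary graphs with one positive weight, our upper and lower bounds differ by a factor of order $r$. We have also not determined how the optimal constant in (13) behaves as $w$ approaches one.
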